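# Convex gradient semigroups with commuting integral means and a nonlinear spectral theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the integral means of a nonexpansive semigroup in a real Hilbert space commute, and we answer this for gradient semigroups of proper lower semicontinuous convex functions that attain their minimum. The means commute if and only if the semigroup is affine on the convex hull of each orbit, and if and only if the resolvent is given by the Laplace transform of the semigroup. For densely defined functions, this happens exactly when the semigroup is a spectral integral of metric projections onto closed convex sets. No smoothness, homogeneity or compactness is assumed.

**Keywords:** nonexpansive semigroup; integral mean; resolvent; metric projection; spectral resolution.

**2020 AMS Subject Classification:** 47H20, 47H09, 47J10.

## 1. Introduction

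Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A *nonexpansive semigroup* $\Gamma=\{S(t):t\ge0\}$ on $C$ consists of nonexpansive self-mappings with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed point set is $F(\Gamma)$, and its *means* are
$$\sigma(t)x=\frac1t\int_0^tS(u)x\,du,\qquad t>0.$$
The resolvent of a maximal monotone operator $M$ is $J_{M,\rho}=(I+\rho M)^{-1}$. We call $\Gamma$

1. *uniformly asymptotically regular* if $S(s+t)-S(s)\to0$ as $s\to\infty$, uniformly on bounded sets, for each $t\ge0$;
2. the *gradient semigroup* of a proper lower semicontinuous convex function $\phi$ if $C=\overline{\operatorname{dom}\phi}$ and its orbits solve $-\gamma'\in\partial\phi(\gamma)$;
3. *orbitwise affine* if every $S(t)$ is affine on the closed convex hull of every orbit.

Gradient semigroups with fixed points are the standard examples of (1).

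Baillon and Brezis [1] proved that $\sigma(t)x$ converges weakly when $F(\Gamma)\ne\emptyset$. Orbits of gradient semigroups need not converge strongly, by an example of Baillon [2]. Bauschke and Tung [3] recently showed that strong convergence can also fail for the means of firmly nonexpansive iterates.

Several results say that a nonexpansive semigroup behaves linearly in the limit. Dafermos and Slemrod [4] showed that it is affine on the closed convex hull of an $\omega$-limit set. For bounded $C$, Shimizu and Takahashi [5] proved
$$\lim_{t\to\infty}\sup_{x\in C}\|S(s)\sigma(t)x-\sigma(t)x\|=0 .$$
Freund and Kohlenbach [6] gave quantitative asymptotic bounds on the failure of a nonexpansive mapping to commute with its means.

Shehu [7] used the means in a viscosity scheme for variational inclusions and equilibrium problems. Zhang and Tong [8] used a uniformly asymptotically regular semigroup instead, and offered $\{\sigma(t)\}$ as an example of such a semigroup. However, when fixed points exist, the means obey the semigroup law only if $S(t)\equiv I$ (Proposition 3.5). One consequence of that law does hold for all linear semigroups:
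$$\sigma(s)\sigma(t)=\sigma(t)\sigma(s),\qquad s,t>0. \tag{1.1}$$
It can fail for nonlinear ones. For $\phi(x)=|x|$ on $\mathbb R$ we have $\sigma(1)\sigma(2)2=1/2$ and $\sigma(2)\sigma(1)2=9/16$. Which semigroups satisfy (1.1)?

The answer involves the following notion. A family $\{K_\lambda\}_{\lambda\ge0}$ of nonempty closed convex sets, with projections $P_\lambda=P_{K_\lambda}$, is a *spectral resolution* if, for every $x\in H$,

**(R1)** $\langle x-P_\mu x,\,P_\mu x-P_\lambda x\rangle=0$ whenever $\lambda\le\mu$;

**(R2)** $\lambda\mapsto P_\lambda x$ is right continuous and tends to $x$ as $\lambda\to\infty$.

Resolutions by cones, and their spectral integrals, are due to Zarantonello [9]. A different nonlinear spectral decomposition, for gradient flows of one-homogeneous functionals, was studied by Bungert, Burger, Chambolle and Novaga [10].

In this paper we prove that a gradient semigroup with fixed points satisfies (1.1) exactly when it is orbitwise affine. If $C=H$, this is also equivalent to
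$$\phi(x)-\min\phi=\frac12\int_0^\infty d(x,K_\lambda)^2\,d\lambda$$
for a spectral resolution. Thus the resolution is recovered from a commutation law, and its sets need not be cones. We know of no earlier characterization of (1.1), or of Zarantonello's integrals in these terms. We do not classify the non-gradient semigroups that satisfy (1.1).

## 2. Preliminaries

We need three standard results.

**Lemma 2.1.** [11, Chapters III and IV] *Every nonexpansive semigroup on $C$ is generated by $-M$ for a unique maximal monotone $M$ with $\overline{D(M)}=C$. Orbits starting in $D(M)$ are Lipschitz. If $(x-S(h)x)/h$ converges as $h\downarrow0$, its limit belongs to $Mx$. If $M=\partial\phi$ and $p\in F(\Gamma)=\operatorname{argmin}\phi$, then all orbits are locally Lipschitz on $(0,\infty)$ and*
$$\Big\|\frac{d}{dt}S(t)x\Big\|\le\frac{\|x-p\|}{t}\quad\text{a.e.} \tag{2.1}$$

**Lemma 2.2.** [12, Chapters 12 and 23] *Let $\psi:H\to\mathbb R$ be continuous and convex, with $K=\operatorname{argmin}\psi\neq\emptyset$. For $T>0$, the function $y\mapsto\inf_x\{\psi(x)+\|x-y\|^2/(2T)\}$ has gradient $(I-J_{\partial\psi,T})/T$. Moreover, $J_{\partial\psi,T}\,y\to P_Ky$ as $T\to\infty$.*

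**Lemma 2.3.** (Hille, Sz.-Nagy; see [13]) *A strongly continuous semigroup of self-adjoint linear contractions has the form $e^{-tL}$, with $L$ self-adjoint and nonnegative.*

We also use a chain rule. If $X$ is a locally Lipschitz curve and $Y(\tau)\in\partial\phi(X(\tau))$ is continuous, then $\phi(X)$ is locally Lipschitz and
$$\frac{d}{d\tau}\phi(X)=\langle Y,X'\rangle \tag{2.2}$$
wherever $X'$ exists. This follows from the subgradient inequalities at two nearby points.

The next lemma is a case of the Brezis–Pazy product formula [14]. We include a direct proof.

**Lemma 2.4.** *For every nonexpansive semigroup, $\sigma(2s/n)^nx\to S(s)x$ for all $x\in C$ and $s>0$. Hence (1.1) implies $S(s)\sigma(t)=\sigma(t)S(s)$.*

**Proof.** By density we may assume that $\gamma(t)=S(t)x$ is Lipschitz. Put $h=s/n$. For $c\ge h$,
$$\sigma(2h)\gamma(c-h)-\gamma(c)=\frac1{2h}\int_0^h\!\int_{c-u}^{c}\big(\gamma'(v+u)-\gamma'(v)\big)\,dv\,du .$$
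Summing over $c=h,\dots,nh$ and using that $\sigma(2h)$ is nonexpansive, we get
$$\|\sigma(2h)^nx-\gamma(s)\|\le\frac12\sup_{0\le u\le h}\int_0^s\|\gamma'(v+u)-\gamma'(v)\|\,dv\to0.\qquad\square$$

Now let $\{K_\lambda\}$ be a spectral resolution and put $Q_\lambda=I-P_\lambda=\nabla\frac12d(\cdot,K_\lambda)^2$. Condition (R1) reads
$$\langle Q_\lambda x,Q_\mu x\rangle=\|Q_\mu x\|^2,\qquad\lambda\le\mu. \tag{2.3}$$
So the sets $K_\lambda$ increase, and $\lambda\mapsto P_\lambda x$ has orthogonal increments. For bounded Borel $r$, the integral $\int_{(0,\infty)}r(\xi)\,dP_\xi x$ is therefore defined in the usual way. Its norm is the $L^2$ norm of $r$ for the finite measure that gives $(\lambda,\mu]$ the mass $\|P_\mu x-P_\lambda x\|^2$. For cones, the following calculus goes back to [9].

**Lemma 2.5.** *Let $r\ge0$ be bounded and continuous, and let $y=P_0x+\int_{(0,\infty)}r\,dP_\xi x$. Then*
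$$P_\lambda y=P_0x+\int_{(0,\lambda]}r\,dP_\xi x,\qquad\lambda\ge0 .$$

**Proof.** Let $\lambda\le\mu$, $n=Q_\mu x$ and $v=P_\mu x-P_\lambda x$. For $s>0$ we have $Q_\mu(P_\mu x+sn)=sn$, so (2.3) gives
$$\frac d{ds}\,d(P_\mu x+sn,K_\lambda)^2=2s\|n\|^2.$$
Integration over $[0,1]$ yields $d(P_\mu x,K_\lambda)^2=\|Q_\lambda x\|^2-\|n\|^2=\|v\|^2$. Hence
$$P_\lambda P_\mu=P_\lambda. \tag{2.4}$$
It follows that $Q_\lambda(P_\lambda x+sv)=sv$ for $s>0$. By (2.3), the function $\delta(s)=d(P_\lambda x+sv,K_\mu)^2$ satisfies $s\delta'=2\delta$. Since $\delta(1)=0$, it vanishes identically. Thus $v$ is a recession direction of $K_\mu$.

Take $0=\lambda_0<\dots<\lambda_k$ and $c_i\ge0$, and put
$$v_i=P_{\lambda_i}x-P_{\lambda_{i-1}}x,\qquad y_j=P_0x+\sum_{i\le j}c_iv_i.$$
The recession property gives $y_j\in K_{\lambda_j}$. For $i>j$ and $\zeta\in K_{\lambda_j}$, orthogonality and (2.4) give
$$\langle v_i,\zeta-y_j\rangle=\langle v_i,\zeta-P_{\lambda_{i-1}}x\rangle\le0.$$
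So $P_{\lambda_j}y_k=y_j$. The lemma follows by approximating $r$ in $L^2$ by nonnegative step functions having $\lambda$ as a node. $\square$

## 3. Main results

**Theorem 3.1.** *Let $\phi$ be a proper lower semicontinuous convex function on $H$ that attains its minimum, and let $\Gamma$ be its gradient semigroup on $C=\overline{\operatorname{dom}\phi}$. The following are equivalent:*

(i) *the means of $\Gamma$ commute;*

(ii) *$\Gamma$ is orbitwise affine;*

(iii) *$J_{\partial\phi,\rho}\,x=\rho^{-1}\int_0^\infty e^{-t/\rho}S(t)x\,dt$ for all $x\in C$ and $\rho>0$.*

*In this case, for each $x\in C$ there is an injective nonnegative self-adjoint operator $L_x$, acting in a closed subspace that contains $x-P_{F(\Gamma)}x$, such that*
$$S(t)x=P_{F(\Gamma)}x+e^{-tL_x}\big(x-P_{F(\Gamma)}x\big). \tag{3.1}$$

**Proof.** Write $F=F(\Gamma)$ and $e_t(\lambda)=e^{-t\lambda}$. Let $\mathcal E$ be the linear span of $\{e_t:t\ge0\}$, let $\mathcal R$ be its convex hull, and put $\mathcal E_0=\{g\in\mathcal E:g(0)=0\}$. For $r=\sum c_je_{t_j}$, define the Lipschitz mapping $\Phi_r=\sum c_jS(t_j)$.

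Assume (ii). Then $\sigma(s)\sigma(t)x=(st)^{-1}\int_0^s\int_0^tS(u+v)x\,dv\,du$, which gives (i). If $y$ is the right side of (iii), then
$$S(h)y=\rho^{-1}\int_0^\infty e^{-t/\rho}S(t+h)x\,dt.$$
Differentiating at $h=0$ gives $(x-y)/\rho\in\partial\phi(y)$, which is (iii).

The converse implications take five steps. They pass through the identity
$$\langle\Phi_fx_1,\Phi_gx_1\rangle-\langle\Phi_fx_0,\Phi_gx_0\rangle=2\int_0^1\langle\Phi_{fg}x_\theta,x_1-x_0\rangle\,d\theta, \tag{3.2}$$
where $f,g\in\mathcal E_0$, $x_0,x_1\in C$ and $x_\theta=(1-\theta)x_0+\theta x_1$.

**Step 1.** We show that (i) implies (3.2).

Write $\gamma(t)=S(t)x_\theta$, which is Lipschitz in $\theta$, uniformly in $t$. Let $[Z]$ denote the value of $Z$ at $\theta=1$ minus its value at $\theta=0$. Define
$$N(s,t)=\int_0^1\langle\partial_\theta\gamma(s),\gamma(t)\rangle\,d\theta .$$
Then
$$N(s,t)+N(t,s)=[\langle\gamma(s),\gamma(t)\rangle]. \tag{3.3}$$
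The definition controls the dependence of $N$ on $t$, and (3.3) then controls its dependence on $s$. Thus $N$ is continuous on $[0,\infty)^2$ and, by (2.1), Lipschitz on $[\varepsilon,\infty)^2$ for each $\varepsilon>0$.

It suffices to prove
$$N(s,t+u)-N(s,t)=N(0,s+t+u)-N(0,s+t),\qquad s,t,u\ge0. \tag{3.4}$$
Indeed, (3.4) says that
$$\int_0^1\langle\partial_\theta\Phi_fx_\theta,\Phi_gx_\theta\rangle\,d\theta=\int_0^1\langle x_1-x_0,\Phi_{fg}x_\theta\rangle\,d\theta$$
for $f=e_s$ and $g=e_{t+u}-e_t$. By linearity this holds for $f,g\in\mathcal E_0$. Exchanging $f$ and $g$ and adding gives (3.2).

For distinct $a,b>0$, put
$$\ell=b-a,\qquad X=\frac1\ell\int_a^b\gamma(s)\,ds,\qquad Y=\frac{\gamma(a)-\gamma(b)}\ell .$$
Lemma 2.4 gives $S(h)X=\ell^{-1}\int_{a+h}^{b+h}\gamma$, so $Y\in\partial\phi(X)$ by Lemma 2.1. Applying (2.2) in $\theta$, we find
$$[\phi(X)]=\ell^{-2}\int_a^b\big(N(s,a)-N(s,b)\big)\,ds.$$
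Hence, for almost every $b$,
$$\ell^2\partial_b[\phi(X)]=N(b,a)-N(b,b)-\int_a^b\partial_2N(s,b)\,ds-\frac2\ell\int_a^b\big(N(s,a)-N(s,b)\big)\,ds .$$
Applying (2.2) in $b$ instead shows that the left side is $[\langle\gamma(a)-\gamma(b),\gamma(b)-X\rangle]$. By (3.3), this equals
$$N(a,b)+N(b,a)-2N(b,b)-\frac1\ell\int_a^b\big(N(a,s)+N(s,a)-N(b,s)-N(s,b)\big)\,ds .$$
Put $w=\partial_2N-\partial_1N$. Equating the two expressions, and then also exchanging $a$ and $b$, we obtain for almost all $a<b$
$$\int_a^bw(s,b)\,ds=\int_a^bw(s,a)\,ds=W(a,b):=\frac1{b-a}\iint_{[a,b]^2}w . \tag{3.5}$$

In particular, $\partial_bW=w(b,a)$ almost everywhere. Differentiating $(b-a)W=\iint_{[a,b]^2}w$ in $b$ and using (3.5) gives
$$(b-a)\,w(b,a)=\int_a^bw(b,t)\,dt .$$
So the average of $w(b,\cdot)$ over $[a,b]$ has zero derivative in $a$. Therefore $w(s,t)=w_-(s)$ for almost all $t<s$, with some function $w_-$. Differentiating in $a$ gives in the same way $w(s,t)=w_+(s)$ for almost all $t>s$. By (3.5), $w_-=w_+$.

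Thus $w$ does not depend on $t$, and $\partial_t-\partial_s$ annihilates $N(s,t+u)-N(s,t)$. This continuous function therefore depends only on $s+t$, which proves (3.4).

**Step 2.** We show that (iii) implies (3.2).

Keep $\gamma$ and $N$, and put $n=\partial_2N$. For $a,\omega>0$ let
$$X=\omega\int_0^\infty e^{-\omega t}\gamma(a+t)\,dt,\qquad Y=\omega(\gamma(a)-X).$$
By (iii), $Y\in\partial\phi(X)$. Set
$$A=\int_0^\infty e^{-\omega t}n(a,a+t)\,dt,\qquad A^*=\int_0^\infty e^{-\omega t}n(a+t,a)\,dt,$$
$$B=\int_0^\infty\!\!\int_0^\infty e^{-\omega(s+t)}n(a+s,a+t)\,ds\,dt .$$
Integration by parts in $t$ gives
$$\int_0^1\langle\partial_\theta\gamma(s),Y\rangle\,d\theta=-\omega\int_0^\infty e^{-\omega t}n(s,a+t)\,dt.$$
Together with (2.2), this yields
$$[\phi(X)]=-\omega^2B,\qquad \tfrac12[\|Y\|^2]=\omega^2(\omega B-A). \tag{3.6}$$
Since $\partial_aX=-Y$ and $X=\gamma(a)-Y/\omega$, formula (2.2) also gives
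$$\partial_a\phi(X)=-\|Y\|^2,\qquad \partial_\omega\phi(X)=-\omega\,\partial_\omega\tfrac12\|Y/\omega\|^2 .$$
Insert (3.6) and note that $\partial_aB=2\omega B-A-A^*$ almost everywhere. The two identities become $A^*=A$ and $B=-\partial_\omega A$. By uniqueness of Laplace transforms, for almost all $a<b$,
$$n(a,b)=n(b,a),\qquad (b-a)\,n(a,b)=\int_a^bn(s,a+b-s)\,ds .$$
So for almost every $c>0$, the function $k(u)=n(c-u,c+u)$ is even and satisfies $k(u)=u^{-1}\int_0^uk$ almost everywhere on $(0,c)$. It is therefore constant almost everywhere. Hence $n(s,t)$ depends only on $s+t$, and (3.4) follows.

From now on we assume only (3.2).

**Step 3.** We prove (3.1) and construct a functional calculus.

Fix $x\in C$. Taking $x_0\in F$ and $x_1=x$ in (3.2) shows that $\langle\Phi_fx,\Phi_gx\rangle$ depends only on the product $fg$. For $g\in\mathcal E_0$, the bounded function $\kappa(t)=\|\Phi_{e_tg}x\|$ therefore satisfies $\kappa(t)^2\le\kappa(0)\kappa(2t)$. Iterating gives $\kappa(t)\le\kappa(0)$.

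It follows that $\Phi_gx\mapsto\Phi_{e_tg}x$ defines a strongly continuous semigroup of self-adjoint contractions on the closure $H_x$ of $\{\Phi_gx:g\in\mathcal E_0\}$. By Lemma 2.3 it equals $e^{-tL_x}$. It tends strongly to zero by (2.1), so $L_x$ is injective.

Let $z\in H_x$ be a weak cluster point of the bounded sequence $x-S(j)x$. For $g\in\mathcal E_0$,
$$g(L_x)(x-S(j)x)=\Phi_gx-\Phi_{e_jg}x\to\Phi_gx,$$
so $g(L_x)z=\Phi_gx$. With $p=x-z$ we get $S(t)x=p+e^{-tL_x}z$. Hence $p=\lim_{t\to\infty} S(t)x\in F$ and $\|z\|\le2d(x,F)$.

Let $m_x$ be the spectral measure of $z$, a finite measure on $(0,\infty)$. For bounded Borel $r$, extend the notation by
$$\Phi_rx=r(0)p+r(L_x)z,\qquad \Psi_r(x)=\frac12\int r\,dm_x .$$
Let $\mathcal C_0=\{g\in C[0,\infty]:g(0)=0\}$, with the supremum norm. For $f,g\in\mathcal C_0$,
$$\langle\Phi_fx,\Phi_gx\rangle=2\Psi_{fg}(x),\qquad\|\Phi_gx\|\le2\|g\|_\infty d(x,F). \tag{3.7}$$

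By the Stone–Weierstrass theorem, the products of two elements of $\mathcal E_0$ span a dense subspace of $\mathcal C_0$. So (3.2) and (3.7) show that, for each $g\in\mathcal C_0$, the mapping $\Phi_g$ is continuous on $C$ and
$$\Psi_g(x_1)-\Psi_g(x_0)=\int_0^1\langle\Phi_gx_\theta,x_1-x_0\rangle\,d\theta . \tag{3.8}$$
If $0\le g\le1$, then $\|\Phi_g\|^2\le2\Psi_g$. By (3.8), $\sqrt{2\Psi_g}$ is 1-Lipschitz, and it vanishes on $F$. Letting $g\uparrow1$ on $(0,\infty)$ gives $\|x-p\|\le d(x,F)$. Thus $p=P_Fx$, and (3.1) holds.

We record one more consequence of (3.7) and (3.8). Let $y_\tau\in C$ and $g_\tau\in\mathcal C_0$ be $C^1$ curves with $\dot g_\tau=-g_\tau^2$. Then
$$\frac d{d\tau}\Psi_{g_\tau}(y_\tau)=\frac12\|\dot y_\tau\|^2-\frac12\|\dot y_\tau-\Phi_{g_\tau}y_\tau\|^2 . \tag{3.9}$$

**Step 4.** We show that $m_{\Phi_rx}=r^2m_x$ for all $r\in\mathcal R$.

For $r=e_t$ this follows from (3.7) and density, since $\Phi_gS(t)x=\Phi_{e_tg}x$ for $g\in\mathcal E_0$. It remains to prove that the property passes from $r_0,r_1\in\mathcal R$ to $r_\tau=(1-\tau)r_0+\tau r_1$. Put
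$$h=r_1-r_0,\qquad y_\tau=\Phi_{r_\tau}x\in C,\qquad v=\dot y_\tau=\Phi_hx,\qquad g_\tau=h/r_\tau .$$
For $0<\tau<1$ we have $-1/(1-\tau)\le g_\tau\le1/\tau$. As a bounded quotient of exponential sums, $g_\tau$ has a limit at infinity. So $g_\tau$ is a $C^1$ curve in $\mathcal C_0$, and $\dot g_\tau=-g_\tau^2$.

We compute the endpoint limits of $\chi(\tau)=\Psi_{g_\tau}(y_\tau)$. By (3.8),
$$|\chi(\tau)-\Psi_{g_\tau}(y_0)|\le\|v\|\max_{0\le\theta\le1}\|\Phi_{\tau g_\tau}y_\theta\| .$$
As $\tau\downarrow0$, the functions $|\tau g_\tau|$ decrease pointwise to zero on $(0,\infty)$. By (3.7) and Dini's theorem, the right side tends to zero. Dominated convergence now gives
$$\chi(0+)=\lim_{\tau\downarrow0}\frac12\int\frac{hr_0^2}{r_\tau}\,dm_x=\frac12\int hr_0\,dm_x .$$
By symmetry, $\chi(1-)=\frac12\int hr_1\,dm_x$. Therefore
$$\chi(1-)-\chi(0+)=\frac12\int h^2\,dm_x=\frac12\|v\|^2 .$$
Comparison with (3.9) forces $\Phi_{g_\tau}y_\tau=v$ for $0<\tau<1$.

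Let $q$ be continuous with compact support in $(0,\infty)$, and put $q_\tau=q/r_\tau^2$ for $0\le\tau\le1$. By (3.7) and (3.8),
$$\frac d{d\tau}\Psi_{q_\tau}(y_\tau)=\langle\Phi_{q_\tau}y_\tau,\Phi_{g_\tau}y_\tau\rangle-2\Psi_{q_\tau g_\tau}(y_\tau)=0 .$$
Hence $\int q\,r_\tau^{-2}\,dm_{y_\tau}=\int q\,dm_x$ for all such $q$, as required.

**Step 5.** We prove (ii).

Let $r\in\mathcal R$, $y=\Phi_rx$ and $g\in\mathcal E_0$. By Step 4, $\Psi_g(\Phi_rx)=\frac12\int gr^2\,dm_x$. Differentiating this along the segment from $r$ to $e_t$ gives
$$\langle\Phi_gy,\Phi_hx\rangle=\int grh\,dm_x$$
for $h=e_t-r$. These functions span $\mathcal E_0$, so we may take $h=gr$. Using Step 4 again,
$$\langle\Phi_gy,\Phi_{gr}x\rangle=\int g^2r^2\,dm_x=\|\Phi_{gr}x\|^2=\|\Phi_gy\|^2 .$$
Thus $\Phi_gy=\Phi_{gr}x$. The choice $g=e_t-1$ yields
$$S(t)\Phi_rx=\Phi_{e_tr}x,\qquad r\in\mathcal R. \tag{3.10}$$
So $S(t)$ is affine on the convex hull of the orbit of $x$, and by continuity on its closure. $\square$

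On the whole space, the spectral projections of the different operators $L_x$ fit together into metric projections.

**Theorem 3.2.** *Let $\phi$ be a lower semicontinuous convex function with dense domain in $H$ and $\min\phi=0$. The means of its gradient semigroup commute if and only if there is a spectral resolution $\{K_\lambda\}$ such that*
$$\phi(x)=\frac12\int_0^\infty d(x,K_\lambda)^2\,d\lambda,\qquad x\in H. \tag{3.11}$$
*The resolution is unique, every spectral resolution arises in this way, and for $t>0$*
$$S(t)x=\int_0^\infty te^{-t\lambda}P_\lambda x\,d\lambda=P_0x+\int_{(0,\infty)}e^{-t\lambda}\,dP_\lambda x . \tag{3.12}$$

**Proof.** The argument has two steps.

**Step 1.** We show that every resolution gives a gradient semigroup with commuting means.

Define $\phi$ by (3.11) and $S(t)$ by (3.12), with $S(0)=I$. The two expressions in (3.12) agree by integration by parts. The function $\phi$ is convex, vanishes on $K_0$, and is lower semicontinuous by Fatou's lemma. Each $S(t)$ is an average of projections, so it is nonexpansive.

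For $r\in\mathcal R$, Lemma 2.5 gives
$$S(t)\Big(P_0x+\int r\,dP_\xi x\Big)=P_0x+\int e_tr\,dP_\xi x .$$
So $\{S(t)\}$ is an orbitwise affine semigroup. Its orbits are continuous by (R2) and dominated convergence.

Let $t>0$ and $y=S(t)x$. By Lemma 2.5, $Q_\lambda y=\int_{(\lambda,\infty)}e_t\,dP_\xi x$, whose norm is at most $e^{-t\lambda}\|Q_0x\|$. Hence $\phi(y)<\infty$, which shows that $\operatorname{dom}\phi$ is dense. Moreover,
$$-\frac d{dt}S(t)x=\int\xi e^{-t\xi}\,dP_\xi x=\int_0^\infty Q_\lambda y\,d\lambda\in\partial\phi(y).$$
The inclusion follows by integrating the subgradient inequalities for $\frac12d(\cdot,K_\lambda)^2$. Thus $\{S(t)\}$ is the gradient semigroup of $\phi$, and its means commute by Theorem 3.1. Uniqueness of the resolution follows from (3.12), (R2) and uniqueness of Laplace transforms.

**Step 2.** We recover a resolution from commuting means.

Use the notation of the proof of Theorem 3.1, now with $C=H$. Let $0\le g\in\mathcal C_0$, $g_\tau=g/(1+\tau g)$ and $T>0$. We claim that
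$$\Psi_g(x)=\sup_y\Big\{\Psi_{g_T}(y)-\frac{\|x-y\|^2}{2T}\Big\},\qquad
\Psi_{g_T}(y)=\inf_x\Big\{\Psi_g(x)+\frac{\|x-y\|^2}{2T}\Big\}. \tag{3.13}$$
These are the backward and forward Hopf–Lax formulas. Using both together is a familiar device for Hamilton–Jacobi equations; see [15].

Integrating (3.9) along a segment gives $\Psi_{g_T}(y)-\Psi_g(x)\le\|x-y\|^2/(2T)$ for all $x,y$. We must show that equality can be approached when either endpoint is prescribed.

Given $\varepsilon\in(0,1)$, choose $f_\tau\in\mathcal E_0$, piecewise constant in $\tau\in[0,T]$, with $\|f_\tau-g_\tau\|_\infty\le\varepsilon$. The mappings $\Phi_{f_\tau}$ are Lipschitz on $H$, so $\dot y_\tau=\Phi_{f_\tau}y_\tau$ has a solution on $[0,T]$ with the prescribed endpoint. By (3.7) and Gronwall's inequality, it is bounded independently of $\varepsilon$. Hence $\|\dot y_\tau-\Phi_{g_\tau}y_\tau\|=O(\varepsilon)$, and (3.9) gives
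$$\Psi_{g_T}(y_T)-\Psi_g(y_0)\ge\frac{\|y_T-y_0\|^2}{2T}-O(\varepsilon^2).$$
This proves (3.13).

By the first formula in (3.13), $\Psi_g+\|\cdot\|^2/(2T)$ is a supremum of affine functions. Letting $T\to\infty$ shows that $\Psi_g$ is convex. The second formula, (3.8) and Lemma 2.2 now give
$$J_{\partial\Psi_g,T}=I-T\Phi_{g_T}=\Phi_{1/(1+Tg)} .$$

Fix $\lambda\ge0$, take $g(\xi)=\min\{(\xi-\lambda)_+,1\}$, and put $K_\lambda=\{\Psi_g=0\}$. This is a closed convex set containing $F(\Gamma)$. Letting $T\to\infty$ and using Lemma 2.2, we obtain
$$P_{K_\lambda}x=P_{F(\Gamma)}x+\mathbf 1_{[0,\lambda]}(L_x)\big(x-P_{F(\Gamma)}x\big).$$
The spectral theorem for $L_x$ gives (R1), (R2) and (3.12). By Step 1 and the uniqueness in Lemma 2.1, the two sides of (3.11) have the same subdifferential. Both have minimum zero, so they are equal. $\square$

For example, let $K$ be any closed convex cone and $B$ the closed unit ball. The chain $K\cap B\subseteq K\subseteq H$ satisfies (R1), because $P_{K\cap B}=P_BP_K$ and $x-P_Kx\perp P_Kx$. Hence the gradient semigroup of $a\,d(\cdot,K\cap B)^2+b\,d(\cdot,K)^2$ has commuting means for all $a,b>0$.

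In the homogeneous case we obtain a characterization of the conical setting of [9].

**Corollary 3.3.** *Let $\phi$ be as in Theorem 3.2. The following are equivalent:*

(a) *$\phi$ is positively homogeneous of degree two, and the means of its gradient semigroup commute;*

(b) *(3.11) holds for an increasing family of closed convex cones satisfying (R2) and $P_\lambda P_\mu=P_\lambda$ for $\lambda\le\mu$.*

**Proof.** Under (a), each $S(t)$ is positively homogeneous. By (3.12) and (R2), so is each $P_\lambda$. Thus $K_\lambda$ is a cone, and (2.4) gives (b).

Under (b), $\phi$ is positively homogeneous of degree two. A projection $P$ onto a closed convex cone satisfies $\langle y,Py\rangle=\|Py\|^2$. Hence $\langle x-P_\mu x,P_\mu x\rangle=0$ and
$$\langle x-P_\mu x,P_\lambda x\rangle=\|P_\lambda x\|^2-\|P_\lambda P_\mu x\|^2=0 .$$
So (R1) holds, and Theorem 3.2 applies. $\square$

The next iteration is what remains of the scheme in [8] when the equilibrium, inclusion and viscosity terms are removed. For gradient semigroups with commuting means, it still converges strongly.

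**Corollary 3.4.** *Let $\Gamma$ be as in Theorem 3.1, with commuting means. Let $\delta_n\in[0,1]$ and $t_n\ge0$ satisfy $\sum(1-\delta_n)\min\{t_n,1\}=\infty$. For every $x_1\in C$, the sequence*
$$x_{n+1}=\delta_nx_n+(1-\delta_n)S(t_n)x_n$$
*converges strongly to $P_{F(\Gamma)}x_1$.*

**Proof.** By (3.10), $x_{n+1}=\Phi_{r_n}x_1$ with $r_n=\prod_{k\le n}(\delta_k+(1-\delta_k)e_{t_k})$. Since $1-e^{-t\lambda}\ge(1-e^{-\lambda})\min\{t,1\}$, we have $r_n\to0$ on $(0,\infty)$. Hence $\|x_{n+1}-P_{F(\Gamma)}x_1\|^2=\int r_n^2\,dm_{x_1}\to0$. $\square$

Finally, we return to the semigroup law. Here no gradient structure is needed.

**Proposition 3.5.** *Let $\Gamma$ be any nonexpansive semigroup on $C$ with $F(\Gamma)\ne\emptyset$. If $\sigma(s+t)=\sigma(s)\sigma(t)$ for all $s,t>0$, then $S(t)=I$ for all $t$.*

**Proof.** Lemma 2.4 gives $\sigma(2s)=S(s)$. So the average of an orbit over any interval equals its value at the midpoint. A continuous curve with this property is affine. Orbits are bounded, so they are constant. $\square$
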